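\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm 1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\MC}{\mathrm{MaxCut}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\avg}{avg}

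\title{Sum-of-squares needs degree $\Omega(1/\eps^2)$ for dense Max-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a graph on $n$ vertices. Correlation rounding shows that the sum-of-squares relaxation of degree $O(1/\eps^2)$ determines the maximum cut of $G$ to within $\eps n^2$. A conjecture of Allen, O'Donnell and Zhou would have lowered the degree to $O(1/\eps)$. That conjecture was refuted, but it remained possible that another rounding method, or another algorithm, could achieve the same saving. We prove that degree $\Omega(1/\eps^2)$ is necessary. More precisely, for $4/\rho \le d \le cn$, where $c$ is a small constant, the worst-case error of the degree-$d$ relaxation on graphs with at most $\rho n^2$ edges is $\Theta(n^2\sqrt{\rho/d})$. Assuming randomized Gap-ETH, we also show that no algorithm achieves error $\eps n^2$ in time $2^{o(1/\eps^2)}\poly(n)$, which matches the known upper bound. Both results have tight analogues for free games over larger alphabets.
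\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G = ([n],E)$ be a simple unweighted graph, and for $x \in \bits^n$ let $\cut_G(x) = \sum_{\{u,v\} \in E} \frac12(1 - x_ux_v)$. Write $\MC(G)$ for the maximum of this function, and $\SOS_d(G)$ for the upper bound on it given by the degree-$d$ sum-of-squares (SOS) relaxation, which has size $n^{O(d)}$. (Definitions are in Section~\ref{sec:prelims}.) This paper concerns the error
\[
    \SOS_d(G) - \MC(G).
\]
The usual way to bound it is \emph{correlation rounding}. One conditions the relaxed solution on a few random variables, which makes the others nearly pairwise independent, and then rounds each variable separately. This gives the following~\cite{BRS11,GS11,RT12,YZ14,JKR19}.

\begin{theorem}\label{thm:upper}
If $G$ has $n$ vertices and at most $\rho n^2$ edges, and $d \ge 4$, then $\SOS_d(G) - \MC(G) \le O(n^2\sqrt{\rho/d})$. In particular, degree $O(1/\eps^2)$ gives error at most $\eps n^2$.
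\end{theorem}

Allen and O'Donnell~\cite{AO15}, jointly with Zhou, conjectured a stronger decorrelation bound that would replace $1/\eps^2$ by $1/\eps$. Jain, Koehler and Risteski~\cite{JKR19} refuted it. Their counterexample limits what conditioning can do, but it is not a lower bound for the relaxation, and they note that the known hardness results leave room for an $n^{O(1/\eps)}$-time algorithm. Our main theorem says that Theorem~\ref{thm:upper} is tight, so that no rounding method does better.

\begin{thmA}
There is a constant $c > 0$ such that for every $0 < \rho \le 1$ and all integers $n,d$ with $4/\rho \le d \le cn$, some simple graph $G$ with $n$ vertices and at most $\rho n^2$ edges satisfies
\[
    \SOS_d(G) - \MC(G) \ge c\, n^2\sqrt{\rho/d}.
\]
\end{thmA}

\begin{remark}
The range of $d$ is the largest possible, up to constant factors: the error is never more than the number of edges, and the relaxation is exact once $d \ge 2n$. Taking $\rho = 1$ shows that error $\eps n^2$ requires degree $\Omega(1/\eps^2)$ whenever $\eps$ lies between $n^{-1/2}$ and a small constant. The theorem also applies to the weaker Sherali--Adams hierarchy.
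\end{remark}

The same construction gives lower bounds against all algorithms, under the Exponential Time Hypothesis (ETH) or its gap version. Throughout, both hypotheses refer to randomized algorithms.

\begin{thmB}
Assume Gap-ETH. There is a constant $c > 0$ such that no randomized algorithm estimates $\MC(G)$ for all $n$-vertex simple graphs
\begin{enumerate}
    \item[(a)] to within $c\,n^{3/2}$ in time $O(2^{cn})$; or
    \item[(b)] to within $c\,n^2/\sqrt{a \log n}$ in time $O(n^a)$, for any fixed $a \ge 1$.
\end{enumerate}
In particular, error $\eps n^2$ cannot be achieved in time $2^{o(1/\eps^2)}\poly(n)$.

Assuming only ETH, part~(a) holds with time $O(2^{n/\log^C n})$ for some constant $C$. In particular, error $\eps n^2$ cannot be achieved in time $n^{O(1/\eps^{p})}$ for any fixed $p < 2$.
\end{thmB}

Mathieu and Schudy~\cite{MS08} achieve error $\eps n^2$ in time $2^{O(1/\eps^2)}\poly(n)$. So under Gap-ETH the optimal exponent is $\Theta(1/\eps^2)$, and polynomial time can reach any constant multiple of the error $n^2/\sqrt{\log n}$ but nothing asymptotically smaller.

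A rough calculation shows where the exponent $2$ comes from. Take a hard bounded-degree graph $H$ with $m$ edges, whose maximum cut cannot be determined to within $\Omega(m)$. Viewed as a dense instance it has $\eps \approx 1/m$, so it only shows that degree $1/\eps$ is needed. Instead, introduce $O(m)$ new variables $b_i \in \bits$ and consider the objective
\[
    \sum_i b_i \sum_{\{u,v\} \in E(H)} \pm (x_u - x_v),
\]
with independent random signs. All coefficients are $O(1)$. Each inner sum is a random walk with $\cut_H(x)$ steps, and the best $b_i$ is its sign. The optimum is therefore close to a fixed multiple of $m\sqrt{\MC(H)}$. The gap has grown from $m$ to $m^{3/2}$ while the number of variables is still $O(m)$, so now $\eps \approx 1/\sqrt m$.

For Theorem~A this reduction has to be carried out inside the relaxation, and here there is an obstacle. Each $b_i$ is a majority-like function of all the old variables, and a bounded polynomial that imitates it has degree about $\sqrt m$. Substituting such polynomials into a solution of degree $m$ leaves degree $\sqrt m \approx 1/\eps$, which cancels the whole gain. We get around this with a general closure property, Theorem~\ref{thm:closure}: linearly many smoothed threshold functions can be adjoined to a solution of linear degree, at the cost of a constant factor in the degree, provided their linear forms make up a matrix of bounded norm.

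\subsection{Larger alphabets}

Correlation rounding also applies to variables with $q$ values. The standard setting is the following.

\begin{definition}
A \emph{free game} $\mathcal G$ with alphabet $[q]$ consists of finite question sets $U,V$ and a payoff function $\pi_{uv} \colon [q]^2 \to [0,1]$ for every $(u,v) \in U \times V$. Its value is
\[
    \val(\mathcal G) = \max_{x \in [q]^U,\ y \in [q]^V}\ \avg_{u,v}\ \pi_{uv}(x_u,y_v),
\]
and its \emph{size} is $s = |U||V|q^2$.
\end{definition}

For $d \ge 4$ the degree-$d$ relaxation of a free game has error $O(\sqrt{(\log q)/d})$, and the value can be estimated to within $\eps$ in time $s^{O(\eps^{-2}\log s)}$~\cite{BH13,AIM14}. We match both bounds.

\begin{thmC}
\begin{enumerate}
    \item[(a)] There is a constant $c > 0$ such that for all integers $q \ge 2$ and $d \ge 4\log_2 q$, some free game with alphabet $[q]$ and $O(d)$ questions has $\SOS_d(\mathcal G) - \val(\mathcal G) \ge c\sqrt{(\log q)/d}$.
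    \item[(b)] Assume Gap-ETH. There is a constant $c > 0$ such that for every fixed $0 < \eps \le c$, no randomized algorithm estimates the value of size-$s$ free games to within $\eps$ in time $O(s^{c\,\eps^{-2}\log s})$.
\end{enumerate}
\end{thmC}

\subsection{Motivation and previous work}\label{sec:motivation}

Approximation schemes for dense Max-Cut go back to~\cite{AKK99,Fer96,GGR98,FK99}, and the first analysis through a convex hierarchy is in~\cite{FKM07}. We recall the proof of Theorem~\ref{thm:upper}, since it shows why an improvement looked plausible. A degree-$d$ solution gives true joint distributions on sets of $t+1 = \lfloor d/2 \rfloor$ variables. For independent uniform indices $u, j_1, \dots, j_t$, the chain rule gives
\[
    \sum_{r < t} I(X_u; X_{j_{r+1}} \mid X_{j_1}, \dots, X_{j_r}) \le \ln 2.
\]
So some set $J$ of fewer than $t$ indices has $\avg_{u,v} I(X_u;X_v \mid X_J) \le (\ln 2)/t$. By Pinsker's inequality, independent rounding given $X_J$ loses at most $\sqrt{I(X_u;X_v \mid X_J)}$ on the edge $\{u,v\}$. Cauchy--Schwarz over the edges finishes the proof.

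The conjecture in~\cite{AO15} was that the square root in this argument can be avoided: conditioning on $O(1/\eps)$ variables should bring the average absolute covariance below $\eps$. Its purpose was to speed up algorithms of this kind. It was proved there for information flow on caterpillars, and recently by Smirnov~\cite{Smi26} for signed $\mathrm{MTP}_2$ distributions. The counterexample in~\cite{JKR19} is the Sherrington--Kirkpatrick spin glass.

The earlier lower bounds we know of stop at $1/\eps$. Blowing up a sparse instance gives SOS degree $\Omega(1/\eps)$ by~\cite{Gri01,Sch08,Tul09}, and time $2^{\Omega(1/\eps)}$ under Gap-ETH. See~\cite{AA07,MR17} for hardness of dense problems, and~\cite[Section~2.3]{JKR19} for a discussion of the remaining gap. For the Sherrington--Kirkpatrick model, Ghosh et al.~\cite{GJJPR20} obtain error of order $n^{3/2}$, at a degree that is a small power of $n$. The recent papers~\cite{BK26,He26} study how much of the graph must be read, a quantity polynomial in $1/\eps$.

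For free games, Aaronson, Impagliazzo and Moshkovitz~\cite{AIM14} proved the lower bound $s^{\widetilde\Omega(\eps^{-1}\log s)}$ under ETH. We also recall an announcement by Golowich of a bound with exponent $(\eps^{-2}\log s)^{1-o(1)}$. We could not check its statement, so in Theorem~C(b) we claim as new only the tight exponent under Gap-ETH.

Several of our ingredients are borrowed. The random sums above are the classical embedding of $\ell_2$ into $\ell_1$~\cite{FLM77}, and embeddings of this type were used for hardness of matrix norms in~\cite{BRS15,BGGLT19}. What matters here is that the embedding has linear dimension and bounded entries at the same time. Reductions inside SOS by local substitution are due to Tulsiani~\cite{Tul09}. Repairing a nearly feasible solution by mixing in the uniform distribution appears in~\cite{RS09}. The grouping of variables in Theorem~C is a form of birthday repetition~\cite{AIM14}.

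\subsection{Organization of this paper}

Section~\ref{sec:prelims} has definitions and the sparse instances we start from. Section~\ref{sec:gadget} turns a sparse instance into a bilinear problem with a larger gap. Section~\ref{sec:closure} proves the closure property and uses it to build an SOS solution for that problem. Section~\ref{sec:graphs} converts the bilinear problem into an unweighted graph. The three theorems are deduced in Sections~\ref{sec:AB} and~\ref{sec:C}.

\section{Pseudoexpectations and sparse instances}\label{sec:prelims}

We write $\log$ for the base-$2$ logarithm, $\|B\|$ for the spectral norm of a matrix, and $x^S = \prod_{j \in S} x_j$. A function of finitely-valued variables has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ variables. On $\bits^N$ this is the usual degree.

\begin{definition}
A \emph{degree-$d$ pseudoexpectation} is a linear functional $\pE$ on real functions of degree at most $d$ such that $\pE[1] = 1$ and $\pE[p^2] \ge 0$ whenever $\deg p \le d/2$. The value $\SOS_d$ of a graph or game is the supremum of $\pE[\text{objective}]$ over all such functionals.
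\end{definition}

We use three standard facts.
\begin{enumerate}
    \item[(P1)] On functions of any fixed set of at most $d/2$ variables, $\pE$ is the expectation under a true distribution. This is because indicators are their own squares.
    \item[(P2)] Over $\bits^N$, if $d$ is even then $|\pE[x^S]| \le 1$ for $|S| \le d$. To see this, split $S$ into parts $S_1,S_2$ of size at most $d/2$ and expand $(x^{S_1} \pm x^{S_2})^2$.
    \item[(P3)] If each of some new variables is a function of at most $r$ old ones, then substitution gives a pseudoexpectation of degree $\lfloor d/r \rfloor$ on the new variables.
\end{enumerate}

A list of constraints is \emph{$\delta$-far} if every assignment violates at least a $\delta$ fraction of them. A pseudoexpectation \emph{satisfies} the list if it gives value $0$ to the indicator of each constraint being violated. Our unconditional results start from the lower bound of Grigoriev and Schoenebeck for random formulas.

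\begin{theorem}[\cite{Gri01,Sch08}]\label{thm:GS}
There are $\alpha,\delta > 0$ such that for every large enough $m_0$, some 3CNF formula with $m_0$ clauses is $\delta$-far and is satisfied by a pseudoexpectation of degree at least $\alpha m_0$.
\end{theorem}

\emph{Gap-ETH}~\cite{Din16,MR17} asserts that for some $\delta,\gamma_0 > 0$, no randomized algorithm running in time $O(2^{\gamma_0 m_0})$ distinguishes satisfiable 3CNF formulas with $m_0$ clauses from $\delta$-far ones. \emph{ETH} is the same assertion with ``unsatisfiable'' in place of ``$\delta$-far''; counting clauses rather than variables is justified by~\cite{IPZ01}.

It is convenient to work with the constraint $\mathrm{NAE}(a,b,c)$, which says that three literals are not all equal. The following reduction is standard~\cite{PY91}.

\begin{lemma}\label{lem:nae}
There are absolute constants $C_0,\Delta$ and a polynomial-time map from 3CNF formulas $F$ with $m_0$ clauses to lists $\Phi$ of between $m_0$ and $C_0m_0$ NAE constraints, with these properties. Each constraint has three distinct variables, and each variable is in between $1$ and $\Delta$ constraints. If $F$ is satisfiable, so is $\Phi$. If $F$ is $\delta$-far, then $\Phi$ is $(\delta/C_0)$-far. If $F$ is satisfied by a pseudoexpectation of degree $D \ge 18$, then $\Phi$ is satisfied by one of degree $\lfloor D/3 \rfloor$.
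\end{lemma}

\begin{proof}
Introduce one variable $z$, and replace each clause $a \vee b \vee c$ by $\mathrm{NAE}(a,b,w)$ and $\mathrm{NAE}(-w,c,z)$ with a fresh $w$. Some value of $w$ satisfies both exactly when $a,b,c,z$ are not all equal. Negating all variables changes no constraint, so we may take $z$ to be false. Thus the minimum number of violated constraints has not decreased.

Next give each occurrence of a variable its own copy. Join the copies of each variable by a bounded-degree expander in which every set $S$ of at most half the copies has at least $|S|$ outgoing edges. For each edge $\{y,y'\}$ add $\mathrm{NAE}(y,-y',w')$ and $\mathrm{NAE}(y,-y',-w')$ with a fresh $w'$. Both hold if $y = y'$, and one fails otherwise. Resetting all copies to their majority value therefore does not increase the number of violations. This proves the claim about far formulas.

In the intended assignment, each new variable depends on at most three old ones. Each constraint then either holds identically, or depends only on the variables of one clause and holds whenever that clause does. The other two claims follow, using (P1) and (P3).
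\end{proof}

From now on an \emph{instance} is a list of NAE constraints, each on three distinct variables, with every variable in between $1$ and $\Delta$ constraints.

\begin{corollary}\label{cor:base}
There are $\alpha,\delta > 0$ such that for every large enough $m_0$, some instance with $m \in [m_0, C_0m_0]$ constraints is $\delta$-far and is satisfied by a pseudoexpectation of degree at least $\alpha m$.
\end{corollary}

\section{A gadget for counting violated constraints}\label{sec:gadget}

Let $Z_j$ be a sum of $j$ independent random variables, each uniform on $\{-2,0,2\}$, and let $\mu(j) = \E|Z_j|$. Note that $\mu(j) \le 2\sqrt j$.

\begin{lemma}\label{lem:walk}
For $k \ge 1$ and $0 \le j \le k$ we have $\mu(k-j) \le \mu(k) - \dfrac{2j}{9\sqrt k}$.
\end{lemma}

\begin{proof}
A step from a nonzero even integer leaves the expected absolute value unchanged, so $\mu(i+1) - \mu(i) = \frac43\Pr[Z_i = 0]$. By induction the distribution of $Z_i/2$ is symmetric and unimodal, so $0$ is a most likely value. For $i \le k$, Chebyshev's inequality gives $|Z_i/2| \le \sqrt{2k}$ with probability at least $2/3$, and this range contains at most $4\sqrt k$ integers. Hence $\Pr[Z_i = 0] \ge 1/(6\sqrt k)$, and each increment is at least $2/(9\sqrt k)$.
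\end{proof}

View $y \in \bits^{3k}$ as $k$ triples, and let $\bad(y)$ be the number of triples whose three entries are equal. The next lemma gives a matrix with $O(k)$ rows from which $\bad(y)$ can be read approximately.

\begin{lemma}\label{lem:gadget}
Let $0 < \eta < 1$, $R = \lceil 80/\eta^2 \rceil$ and $k \ge 1$. Form $\Gamma \in \{0,\pm1\}^{Rk \times 3k}$ by filling each triple of each row with an independent uniformly random permutation of $(1,-1,0)$. With probability at least $0.99$,
\begin{enumerate}
    \item[(i)] $\|\Gamma\| \le 8\sqrt{Rk}$, and
    \item[(ii)] $\bigl|\,\|\Gamma y\|_1 - Rk\,\mu(k - \bad(y))\,\bigr| \le \eta Rk^{3/2}$ for every $y \in \bits^{3k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix unit vectors $u,v$. Then $u^\top\Gamma v$ is a sum of independent mean-zero terms, one for each row $i$ and triple $t$, bounded in absolute value by $\sqrt2\,|u_i|\,\|v_t\|_2$. By Hoeffding's inequality, $|u^\top\Gamma v| > 4\sqrt{Rk}$ with probability at most $2e^{-4Rk}$. The norm of $\Gamma$ is at most twice the maximum of $|u^\top\Gamma v|$ over $\frac14$-nets of the two spheres, and the nets can be chosen with at most $9^{(R+3)k} \le e^{3Rk}$ pairs. So (i) fails with probability at most $2e^{-Rk}$.

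Now fix $y$. The inner product of a triple of $y$ with a random permutation of $(1,-1,0)$ is $0$ if the triple is constant, and is uniform on $\{-2,0,2\}$ otherwise. Thus $\E\|\Gamma y\|_1 = Rk\,\mu(k - \bad(y))$. Changing one of the $Rk^2$ permutations changes $\|\Gamma y\|_1$ by at most $4$. By McDiarmid's inequality and a union bound, (ii) fails with probability at most $8^k \cdot 2\exp(-\eta^2Rk/8) \le 16e^{-10}$.
\end{proof}

We apply the gadget to an instance $\Phi$ with $m$ constraints. Fix $0 < \delta < 1$ and set $\eta = \delta/(180\Delta)$, which also fixes $R$. Let $k,\ell$ be positive integers with $k\ell \le m$, and let $\Gamma$ satisfy (i) and (ii). The parameter $k$ will control the density. The parameter $\ell$ is needed only for Theorem~C, and may be taken to be $1$ until then.

Greedily color the constraints with $3\Delta$ colors so that constraints of the same color share no variable. Pad each color class, using constraints on fresh variables, until its size is a multiple of $k\ell$. Split the classes into \emph{bundles} of $k\ell$ constraints, and split each bundle into $\ell$ \emph{groups} of $k$ constraints. Say the padded instance has $m'$ constraints and $N$ variables.

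For a group $g$, let $y_g(x) \in \bits^{3k}$ list the values of its literals under $x \in \bits^N$. Define the $M \times N$ matrix $B$ by
\[
    Bx = \bigl(\Gamma y_g(x)\bigr)_{g}.
\]
Its entries are in $\{0,\pm1\}$, because the $3k$ variables of a group are distinct. Each variable is in at most $\Delta$ groups, so
\begin{equation}\label{eqn:sizes}
    m \le m' \le 4\Delta m, \qquad 3m'/\Delta \le N \le 3m', \qquad M = Rm', \qquad \|B\| \le 8\sqrt{\Delta Rk}.
\end{equation}
Finally, put
\[
    \Opt(B) = \max_{b \in \bits^M,\ x \in \bits^N} b^\top Bx, \qquad \tau = Rm'\mu(k), \qquad \Lambda = \frac{\delta Rm\sqrt k}{45}.
\]
Our choice of $\eta$ ensures that
\begin{equation}\label{eqn:unit}
    (m'/k)\cdot\eta Rk^{3/2} \le \Lambda.
\end{equation}

\begin{proposition}\label{prop:matrix}
If $\Phi$ is satisfiable then $\Opt(B) \ge \tau - \Lambda$. If $\Phi$ is $\delta$-far then $\Opt(B) \le \tau - 9\Lambda$.
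\end{proposition}

\begin{proof}
We have $\Opt(B) = \max_x \|Bx\|_1$. Summing (ii) over the $m'/k$ groups and using~\eqref{eqn:unit}, we see that $\|Bx\|_1$ is within $\Lambda$ of
\[
    Rk\sum_g \mu\bigl(k - \bad(y_g(x))\bigr).
\]
This equals $\tau$ if $x$ satisfies the padded instance. If $x$ violates at least $\delta m$ constraints, then by Lemma~\ref{lem:walk} it is at most $\tau - \frac29\delta Rm\sqrt k = \tau - 10\Lambda$.
\end{proof}

\section{A closure property}\label{sec:closure}

We would like to run the first half of Proposition~\ref{prop:matrix} on a pseudoexpectation, with $b_i$ equal to the sign of $(Bx)_i$. We will instead draw $b_i$ at random, with a mean that is a smooth function of $(Bx)_i$. In this section a \emph{trigonometric polynomial} is a periodic function of the form $s \mapsto \sum_\omega a_\omega e^{\mathrm i\omega s}$, with finitely many real frequencies $\omega$.

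\begin{theorem}\label{thm:closure}
Let $\alpha > 0$ and $K \ge 1$, and let $\varphi \colon \R \to [-1,1]$ be a trigonometric polynomial. There is $\beta = \beta(\alpha,K,\varphi) > 0$ for which the following holds.

Let $\pE$ be a pseudoexpectation over $\bits^N$ of even degree $D \ge \alpha N$, extended to all functions by setting $\pE[x^S] = 0$ for $|S| > D$. Let $W$ be a real $M \times N$ matrix with $M \le KN$ and $\|W\| \le K$. For $p \colon \bits^N \times \bits^M \to \R$, let $\mathcal Ap(x)$ be the expectation of $p(x,b)$ when the $b_i$ are independent with means $\varphi((Wx)_i)$. Let $\E[p]$ be the uniform average of $p$. Then
\begin{equation}\label{eqn:newpE}
    \pE'[p] = \frac{\pE[\mathcal Ap] + 2^{-N}\E[p]}{1 + 2^{-N}}
\end{equation}
is a pseudoexpectation of degree $\lfloor 2\beta N \rfloor$.
\end{theorem}

The idea is to multiply first and approximate afterwards. A product of $t$ functions $\varphi((Wx)_i)$ is a combination of waves $e^{\mathrm i\langle\xi,x\rangle}$. The bound on $\|W\|$ forces cancellation among the rows, so that $\|\xi\|_1$ is $O(\sqrt{tN})$ rather than $O(t\sqrt N)$. When $t/N$ is small, such a wave is extremely close to a polynomial of degree $D/2$.

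\begin{proof}
Clearly $\pE'[1] = 1$. Let $p = \sum_{I,J} \widehat p(I,J)\,b^Ix^J$ have degree at most $\beta N$, normalized so that $\E[p^2] = 1$. We must show that
\begin{equation}\label{eqn:goal}
    \pE[\mathcal A(p^2)] \ge -2^{-N}.
\end{equation}
By Parseval and Cauchy--Schwarz, $\sum_{I,J}|\widehat p(I,J)| \le 2^{(M+N)/2}$.

\medskip\noindent\emph{Step 1: an exact sum of squares.}
By the Fej\'er--Riesz theorem, the nonnegative trigonometric polynomial $1 - \varphi^2$ equals $|\psi|^2$ for some complex trigonometric polynomial $\psi$. Write $\varphi_i = \varphi((Wx)_i)$ and $\psi_i = \psi((Wx)_i)$. For fixed $x$, the products $\prod_{i \in S}(b_i - \varphi_i)$ are orthogonal under the distribution of $b$, and have second moments $\prod_{i \in S}|\psi_i|^2$. Substituting $b_i = (b_i - \varphi_i) + \varphi_i$ into $p$ gives
\begin{equation}\label{eqn:sos}
    \mathcal A(p^2) = \sum_{S \subseteq [M]} |f_S|^2, \qquad
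    f_S = \sum_{I \supseteq S}\sum_J \widehat p(I,J)\,x^J\prod_{i \in S}\psi_i\prod_{i \in I \setminus S}\varphi_i.
\end{equation}

\medskip\noindent\emph{Step 2: Fourier decay.}
For a complex function $f = \sum_J \widehat f(J)x^J$ and $\kappa \ge 1$, define the norm
\[
    [f]_\kappa = \sum_J |\widehat f(J)|\,\kappa^{|J|}.
\]
It is submultiplicative, invariant under complex conjugation, and nondecreasing in $\kappa$. From now on $\kappa = 2^{(4K+8)/\alpha}$. For $\xi \in \R^N$ we have $e^{\mathrm i\langle\xi,x\rangle} = \prod_j(\cos\xi_j + \mathrm ix_j\sin\xi_j)$, and hence
\[
    \bigl[e^{\mathrm i\langle\xi,x\rangle}\bigr]_\kappa \le \prod_j(1 + \kappa|\xi_j|) \le e^{\kappa\|\xi\|_1}.
\]

Choose $L \ge 1$ so that, for each of $\varphi$ and $\psi$, all frequencies lie in $[-L,L]$ and the absolute values of the coefficients sum to at most $L$. Each product $\prod_{S}\psi_i\prod_{I \setminus S}\varphi_i$ in~\eqref{eqn:sos} has at most $\beta N$ factors. It therefore expands into waves $e^{\mathrm i\langle\xi,x\rangle}$ whose coefficients have total absolute value at most $L^{\beta N}$. Each wave has $\xi = W^\top\omega$, where $\omega \in [-L,L]^M$ is supported on $I$. Thus
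\[
    \|\xi\|_1 \le \sqrt N\,\|W\|\,\|\omega\|_2 \le KL\sqrt\beta\,N.
\]
Also $[x^J]_\kappa \le \kappa^{\beta N}$. Choose $\beta$ so small that $(\kappa L)^\beta\exp(\kappa KL\sqrt\beta) \le \sqrt2$. This choice depends only on $\alpha$, $K$ and $\varphi$, and it gives
\begin{equation}\label{eqn:decay}
    [f_S]_\kappa \le 2^{(M+N)/2}\cdot2^{N/2} \qquad\text{for every } S.
\end{equation}

\medskip\noindent\emph{Step 3: truncation.}
Write $f_S = g_S + r_S$, where $g_S$ consists of the Fourier terms of degree at most $D/2$. Then $[g_S]_1 \le [f_S]_1 \le [f_S]_\kappa$, and
\[
    [r_S]_1 \le \kappa^{-D/2}[f_S]_\kappa \le 2^{-(2K+4)N}[f_S]_\kappa.
\]
We have $\pE[|g_S|^2] \ge 0$, since $|g_S|^2$ is a sum of two squares of real polynomials of degree at most $D/2$. By (P2), every real function $h$ satisfies $|\pE[h]| \le [h]_1$. Apply this to
\[
    h = |f_S|^2 - |g_S|^2 = f_S\,\overline{r_S} + r_S\,\overline{g_S}.
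\]
Together with~\eqref{eqn:decay}, it yields $\pE[|f_S|^2] \ge -2\cdot2^{-(2K+4)N}\cdot2^{M+2N}$. Summing over the $2^M$ sets $S$ and using $M \le KN$, we get $\pE[\mathcal A(p^2)] \ge -2^{1-2N}$. This proves~\eqref{eqn:goal}.
\end{proof}

We will use a function $\varphi$ that resembles the sign function on a long interval.

\begin{lemma}\label{lem:phi}
For every $0 < \zeta < 1$ there is a trigonometric polynomial $\varphi \colon \R \to [-1,1]$ such that $s\varphi(s) \ge |s| - \zeta(1+s^2)$ for all real $s$.
\end{lemma}

\begin{proof}
Take a continuous function of period $8/\zeta$, with values in $[-1,1]$, that equals the sign of $s$ for $\zeta/2 \le |s| \le 2/\zeta$. Let $\varphi$ be a Fej\'er mean within $\zeta$ of it everywhere; Fej\'er means also take values in $[-1,1]$. On the stated range, $|s| - s\varphi(s) \le \zeta|s| \le \zeta(1+s^2)$. Outside it, $|s| - s\varphi(s) \le 2|s| \le \max(\zeta,\zeta s^2)$.
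\end{proof}

\begin{proposition}\label{prop:pseudo}
For all $\alpha > 0$ and $0 < \delta < 1$ there is $0 < c_0 \le 1$ such that the following holds in the setting of Section~\ref{sec:gadget}. If $\Phi$ is satisfied by a pseudoexpectation of degree at least $\alpha m$, and $k \le c_0m$, then some pseudoexpectation $\pE'$ on $(x,b)$ of degree at least $\max(4,c_0m)$ has
\[
    \pE'[b^\top Bx] \ge \tau - 3\Lambda.
\]
\end{proposition}

\begin{proof}
Since $m \ge k/c_0 \ge 1/c_0$, we may assume $m$ is large. Give the padding variables fixed satisfying values. By~\eqref{eqn:sizes} we obtain a pseudoexpectation $\pE$ that satisfies the padded instance and has even degree $D \ge \alpha m/2 \ge \alpha N/(24\Delta)$.

Let $\varphi$ come from Lemma~\ref{lem:phi} with $\zeta = \eta/193$, and let $W = B/\sqrt k$. By~\eqref{eqn:sizes}, both $M/N$ and $\|W\|$ are bounded in terms of $\delta$ alone. Theorem~\ref{thm:closure} gives a pseudoexpectation $\pE'$ of degree $\Omega(N) = \Omega(m)$. As $b^\top Bx$ has uniform average $0$,
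\[
    (1+2^{-N})\,\pE'[b^\top Bx] = \sum_g \pE\bigl[Q(y_g(x))\bigr], \qquad\text{where}\quad
    Q(y) = \sum_{i=1}^{Rk}(\Gamma y)_i\,\varphi\bigl((\Gamma y)_i/\sqrt k\bigr).
\]

Suppose $\bad(y) = 0$. Property (i) gives $\|\Gamma y\|_2^2 \le 192Rk^2$. By Lemma~\ref{lem:phi} and property (ii),
\[
    Q(y) \ge \|\Gamma y\|_1 - \zeta\sqrt k\,\bigl(Rk + \|\Gamma y\|_2^2/k\bigr) \ge Rk\,\mu(k) - 2\eta Rk^{3/2}.
\]
For small $c_0$, a group has $3k \le D/2$ variables. By (P1), $\pE$ acts on them as a true distribution, and this distribution is supported on assignments with $\bad(y_g(x)) = 0$. Summing over groups and using~\eqref{eqn:unit} gives
\[
    (1+2^{-N})\,\pE'[b^\top Bx] \ge \tau - 2\Lambda.
\]
Finally, $\tau/\Lambda \le 360\Delta/\delta$, so $2^{-N}\tau \le \Lambda$ for large $m$. The claim follows.
\end{proof}

\section{From matrices to graphs}\label{sec:graphs}

It remains to remove the negative entries of $B$ and obtain an unweighted graph. The gap is a small fraction of the number of edges, so we first give an exact reduction to a weighted graph and only then round the weights.

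\begin{proposition}\label{prop:graph}
For all $\alpha > 0$ and $0 < \delta < 1$ there are constants $0 < c_1 \le 1 \le C_1$ with the following property. Given an instance $\Phi$ with $m$ constraints, and integers $1 \le k \le m$ and $n \ge C_1m$, a randomized algorithm running in time $\poly(n)$ outputs a number $\theta$ and a simple $n$-vertex graph $G$. Put $\gamma = c_1n^2\sqrt k/m$. With probability at least $0.9$, the graph has at most $C_1n^2k/m$ edges and:
\begin{enumerate}
    \item[(a)] if $\Phi$ is satisfiable, then $\MC(G) \ge \theta + \gamma$;
    \item[(b)] if $\Phi$ is $\delta$-far, then $\MC(G) \le \theta - \gamma$;
    \item[(c)] if $\Phi$ is satisfied by a pseudoexpectation of degree at least $\alpha m$, and $k \le c_1m$, then $\SOS_d(G) \ge \theta + \gamma$ for all $4 \le d \le c_1m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Implied constants below depend only on $\delta$. Sample $\Gamma$, assume it satisfies Lemma~\ref{lem:gadget}, and build $B$ with $\ell = 1$. Let $\mathcal I$ be the disjoint union of the row and column indices of $B$. For each group $g$, let $\mathbf 1_g \in \{0,1\}^{\mathcal I}$ indicate its $Rk$ rows and its $3k$ variables. Define symmetric matrices indexed by $\mathcal I$:
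\[
    A = \frac1\Delta\begin{pmatrix}0 & B\\ B^\top & 0\end{pmatrix}, \qquad
    P = \frac1\Delta\sum_g \mathbf 1_g\mathbf 1_g^\top.
\]
Then $P$ is positive semidefinite and $|A_{ij}| \le P_{ij} \le 1$ for all $i,j$.

Let $T = \lfloor n/(2|\mathcal I|) \rfloor$, which is $\Theta(n/m)$ when $C_1$ is large. Take the vertex set $\mathcal I \times \bits \times [T]$, together with enough isolated vertices to make $n$ in total. Give each pair of distinct vertices $(i,\sigma,t)$ and $(j,\sigma',t')$ the weight
\[
    \tfrac12(P_{ij} - \sigma\sigma'A_{ij}) \in [0,1].
\]
For a $\pm1$ assignment $z$ to the vertices, put $v_i = \sum_{\sigma,t}z_{i,\sigma,t}$ and $v'_i = \sum_{\sigma,t}\sigma z_{i,\sigma,t}$. The weight of the cut is one quarter of the sum, over ordered pairs of vertices $e,e'$, of their weight times $1 - z_ez_{e'}$. Pairs with $e = e'$ contribute nothing and may be included. So the cut has weight
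\begin{equation}\label{eqn:cut}
    w_0 - \tfrac18v^\top Pv + \tfrac18v'^\top Av', \qquad\text{where}\quad
    w_0 = \tfrac12T^2\sum_{i,j}P_{ij} = O(T^2mk).
\end{equation}
The total weight of all pairs is at most $2w_0$.

We have $v^\top Pv \ge 0$ and $v' \in [-2T,2T]^{\mathcal I}$. By bilinearity, \eqref{eqn:cut} is therefore at most $w_0 + T^2\Opt(B)/\Delta$. Conversely, given $(b,x)$, set
\begin{equation}\label{eqn:lift}
    z_{i,\sigma,t} = \sigma b_i \ \text{ for rows } i, \qquad z_{j,\sigma,t} = \sigma x_j \ \text{ for columns } j,
\end{equation}
and give the isolated vertices the value $1$. Then $v = 0$, and \eqref{eqn:cut} equals $w_0 + T^2\,b^\top Bx/\Delta$.

Write $\tau' = w_0 + T^2\tau/\Delta$ and $\Lambda' = T^2\Lambda/\Delta = \Theta(T^2m\sqrt k)$. By Proposition~\ref{prop:matrix}, the weighted maximum cut is at least $\tau' - \Lambda'$ in case~(a) and at most $\tau' - 9\Lambda'$ in case~(b). In case~(c), take $c_1 \le c_0$ and apply the substitution~\eqref{eqn:lift} to Proposition~\ref{prop:pseudo}. This gives a pseudoexpectation $\pE'$ on $z$, of the same degree, with weighted value at least $\tau' - 3\Lambda'$.

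Now form $G$ by including each pair independently with probability equal to its weight. Fix coefficients in $[0,1]$, one for each pair. Their sum over the edges of $G$ has variance at most $2w_0$. By Bernstein's inequality, except with probability $4^{-n}$ it differs from its mean by at most
\[
    O(\sqrt{w_0n} + n) = O(T^{3/2}m\sqrt k).
\]
This is at most $\Lambda'$ once $C_1$, and hence $T$, is large enough. Apply this to each of the $2^n$ cuts and to the number of edges. In case~(c), apply it also to the coefficients $\pE'[\frac12(1 - z_ez_{e'})]$, which were fixed before the edges were drawn.

With overall probability at least $0.9$, the graph has $O(T^2mk) = O(n^2k/m)$ edges, the values in (a) and (c) are at least $\tau' - 4\Lambda'$, and the value in (b) is at most $\tau' - 8\Lambda'$. Output any rational $\theta$ within $\Lambda'$ of $\tau' - 6\Lambda'$. Since $\Lambda' = \Theta(n^2\sqrt k/m)$, we have $\gamma \le \Lambda'$ for small $c_1$.
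\end{proof}

\section{Proofs of Theorems A and B}\label{sec:AB}

\begin{proof}[Proof of Theorem A]
Take $\alpha,\delta$ from Corollary~\ref{cor:base} and $c_1,C_1$ from Proposition~\ref{prop:graph}. Let $c_2 = \min(c_1,1/C_1)$. The corollary provides an instance with $m$ constraints, where $d/c_2 \le m \le O(d)$.

Set $k = \lfloor c_2\rho m \rfloor$. Since $c_2\rho m \ge \rho d \ge 4$, we have $k \ge c_2\rho m/2$. Also $k \le c_1m$ and $d \le c_1m$. If $c$ is small enough, then $d \le cn$ implies $n \ge C_1m$. Parts (b) and (c) of Proposition~\ref{prop:graph} therefore both apply. They give a graph with at most $C_1n^2k/m \le \rho n^2$ edges and
\[
    \SOS_d(G) - \MC(G) \ge 2c_1n^2\sqrt k/m = \Omega\bigl(n^2\sqrt{\rho/m}\bigr) = \Omega\bigl(n^2\sqrt{\rho/d}\bigr). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem B]
Let $F$ be a formula with $m_0$ clauses that is either satisfiable or far, as in Gap-ETH. Apply Lemma~\ref{lem:nae} to get an instance with $m = \Theta(m_0)$ constraints. Then apply Proposition~\ref{prop:graph} with $k = m$ and any $n \ge C_1m$. An estimate of $\MC(G)$ with error less than
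\[
    \gamma = c_1n^2/\sqrt m
\]
tells the two cases apart with probability at least $0.9$. We may assume that the estimator itself fails with probability at most $0.01$, by taking the median of a constant number of runs.

For (a), take $n = \lceil C_1m \rceil$, so that $\gamma \ge c_1n^{3/2}$. An algorithm as in (a) with $c < c_1$ decides $F$ in time $2^{O(cm_0)} + \poly(m_0)$. For small $c$ this contradicts Gap-ETH. Putting $\eps = c/\sqrt n$ gives the statement about time $2^{o(1/\eps^2)}\poly(n)$.

For (b), say the reduction takes time $O(n^{a_0})$ with $a_0 \ge 1$. Take $n = \lceil 2^{\gamma_0m_0/(aa_0)} \rceil$, which exceeds $C_1m$ for large $m_0$. Then $a\log n \ge \gamma_0m_0/a_0 = \Omega(m)$, with a constant that does not depend on $a$. So $cn^2/\sqrt{a\log n} < \gamma$ for a small $c$ independent of $a$. The total running time is $O(n^{aa_0}) = O(2^{\gamma_0m_0})$, again a contradiction.

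Under ETH, first apply Dinur's quasilinear PCP theorem~\cite{Din07}. It maps a formula with $m_0$ clauses, in polynomial time, to one with $m_0\log^{O(1)}m_0$ clauses. Satisfiable formulas remain satisfiable, and unsatisfiable ones become $\delta$-far for an absolute constant $\delta$. The argument for (a) now has $n = m_0\log^{O(1)}m_0$, and $2^{n/\log^Cn} = 2^{o(m_0)}$ for large enough $C$. For $\eps = c/\sqrt n$ and $p < 2$, the time $n^{O(1/\eps^p)} = 2^{O(n^{p/2}\log n)}$ is smaller than this.
\end{proof}

\begin{remark}
Theorem~B(a) also holds for the \emph{cut norm} of $n \times n$ matrices with entries in $\{0,\pm1\}$, that is, the largest absolute value of the sum of a submatrix. Indeed, the cut norm of $\left(\begin{smallmatrix}B & -B\\ -B & B\end{smallmatrix}\right)$ is exactly $\Opt(B)$. It suffices to pad this matrix with zeros and use Proposition~\ref{prop:matrix} with $k = m$ and $\ell = 1$.
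\end{remark}

\section{Proof of Theorem C}\label{sec:C}

We return to the matrix $B$ of Section~\ref{sec:gadget}, now with general $\ell$. The plan is to partition its rows and its columns into sets of size at most $\ell$, so that each resulting block of $B$ has at most one nonzero entry.

For each bundle and each $r \in [Rk]$, form the set consisting of the $r$th row of each of the bundle's $\ell$ groups. Let $V$ be the collection of these sets, so that $|V| = M/\ell$.

Next distribute the variables among $3\Delta k\ell + \lceil N/\ell \rceil$ sets, possibly empty, so that each set has at most $\ell$ variables and no two variables from the same bundle. This can be done greedily. When a variable is placed, fewer than $3\Delta k\ell$ sets contain a variable sharing a bundle with it, and fewer than $N/\ell$ sets are full. Let $U$ index these sets.

Consider $u \in U$ and $v \in V$. The set $u$ contains at most one variable from the bundle of $v$. That variable is in exactly one group of the bundle, and $v$ has exactly one row from that group. So the block of $B$ with rows $v$ and columns $u$ has at most one nonzero entry.

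Define a free game $\mathcal G$ with question sets $U,V$ and answers in $\bits^\ell$. An answer to $u$ specifies $x_j$ for $j \in u$, with any spare bits ignored. An answer to $v$ specifies $b_i$ for $i \in v$. The payoff is
\[
    \pi_{uv} = \frac12 + \frac12\sum_{i \in v,\ j \in u}B_{ij}b_ix_j \in \{0,\tfrac12,1\}.
\]
The average payoff is $\frac12 + b^\top Bx/(2|U||V|)$. We will always take $m = \Theta(k\ell^2)$. Then $|U|$ and $|V|$ are $O(k\ell)$ by~\eqref{eqn:sizes}, so a difference of $\Lambda$ in $b^\top Bx$ changes the average payoff by
\begin{equation}\label{eqn:gamegap}
    \frac{\Lambda}{2|U||V|} = \Omega\Bigl(\frac{m\sqrt k}{k^2\ell^2}\Bigr) = \Omega(1/\sqrt k).
\end{equation}

For part (a), let $\ell = \lfloor\log q\rfloor$ and $k = \lceil d/\ell \rceil$. If $q > 2^\ell$, let the extra answers duplicate an existing one. Take an instance from Corollary~\ref{cor:base} with $k\ell^2/c_0 \le m \le O(k\ell^2)$, where $c_0$ is from Proposition~\ref{prop:pseudo}. Then $k\ell \le m$ and $k \le c_0m$. That proposition gives a pseudoexpectation on $(x,b)$ of degree at least $c_0m \ge d\ell$. By (P3) it induces one of degree $d$ on the answers. Comparing with Proposition~\ref{prop:matrix},
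\[
    \SOS_d(\mathcal G) - \val(\mathcal G) \ge \frac{6\Lambda}{2|U||V|} = \Omega(1/\sqrt k) = \Omega\bigl(\sqrt{(\log q)/d}\bigr).
\]
The number of questions is $O(k\ell) = O(d)$.

For part (b), start from a Gap-ETH formula and apply Lemma~\ref{lem:nae} to get an instance with $m$ constraints. Let $k = \lfloor c_3/\eps^2 \rfloor$ for a small constant $c_3$, and let $\ell = \lceil\sqrt{m/k}\,\rceil$. Taking $c \le \sqrt{c_3}$ ensures that $k \ge 1$, and hence $k \ge c_3/(2\eps^2)$. For large $m$ we have $k\ell \le m \le k\ell^2 \le 4m$. So the constant in~\eqref{eqn:gamegap} depends on neither $c_3$ nor $\eps$.

Sample $\Gamma$ and build the game. With probability at least $0.99$, Proposition~\ref{prop:matrix} applies. For small $c_3$, its two bounds on $\val(\mathcal G)$ differ by more than $2\eps$, so an estimate to within $\eps$ decides the formula. For large $m$ the game has size $s = O(k^2\ell^2)\,4^\ell \le 8^\ell$, and it can be written down in time $2^{O(\sqrt m)}$. Finally,
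\[
    s^{c\,\eps^{-2}\log s} \le 2^{9c\ell^2/\eps^2} \le 2^{18ck\ell^2/c_3} \le 2^{72cm/c_3}.
\]
For a small enough $c$, independent of $\eps$, an algorithm with this running time contradicts Gap-ETH. \qed

\section{Conclusions}

The square root in the analysis of correlation rounding reflects the true worst-case error of the SOS hierarchy, both for Max-Cut at every density and for free games at every alphabet size. Improved bounds such as those of~\cite{AO15,Smi26} must therefore rely on special structure.

Three questions remain. First, can the logarithmic loss in Theorem~B be removed assuming only ETH? Second, does every semidefinite extended formulation with error $\eps n^2$ have size $2^{\Omega(1/\eps^2)}$? Our reduction does not answer this directly, because the new variables $b_i$ depend on the instance. Third, does the random graph $G(n,1/2)$ have error $\Omega(n^{3/2})$ at degree $\Omega(n)$? Theorem~\ref{thm:closure} needs a pseudoexpectation of linear degree to start from, and our graphs are built around one.

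\end{document}
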